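# A Short Proof that Node Counting Can Be Slow on Undirected Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting is the real-time search method that repeatedly steps to a least visited neighbor. Koenig and Szymanski showed that, with unfavorable tie-breaking, it can need $\Omega(n^{\sqrt{(1/6-\epsilon)n}})$ actions to reach the goal in an undirected tree with $n$ states. Their proof, like a later one by Akash *et al.*, follows the visit counts through all passes of the search. We give a short, self-contained proof that replaces this bookkeeping with two counting inequalities. For every $0<\epsilon<1/2$ and all sufficiently large $n$, it yields a tree with $n$ states and a fixed tie-breaking rule under which Node Counting executes more than $n^{\sqrt{(1/2-\epsilon)n}}$ actions.

---

Real-time search methods choose each action after inspecting only the surroundings of the current state. Learning Real-Time A* (LRTA*) steers by estimates of the goal distances (Korf 1990), whereas Node Counting steers by visit counts. The two methods differ in a single assignment, yet their worst cases are far apart. Uninformed LRTA* needs $O(n^2)$ actions in a domain with $n$ states, provided that a goal always remains reachable (Koenig and Simmons 1995). In contrast, the main result of (Koenig and Szymanski 1999) is a family of undirected trees on which, for suitable tie-breaking, Node Counting needs

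$$\Omega\left(n^{\sqrt{(\frac16-\epsilon)n}}\right)$$

actions for every fixed $0<\epsilon<1/6$. That paper sketches an exact calculation of the visit counts and defers the inductions to (Szymanski and Koenig 1998). Later, (Akash *et al.* 2016) argued for the bound $\Omega(n^{\sqrt n/2})$, which they attribute to (Koenig *et al.* 2001). They use a more uniform tree and track the orders of magnitude of the counts from pass to pass.

In this paper, we show that no count needs to be computed after the first pass. One inequality says that a vertex with many leaves has been visited much more often than the neighbor to which it has just sent the search. Another limits how far the count of a vertex can exceed that of its parent. Together, they force the search back to the bottom of the tree again and again, and the first one also shows that every return multiplies the counts there. Our tree and its first pass are essentially those of (Akash *et al.* 2016), and the underlying mechanism is that of (Koenig and Szymanski 1999). Our contribution is the analysis, which proves the original result with $1/2$ in place of $1/6$.

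## Notation

A domain is an undirected graph whose $n$ vertices are the states. It has a start state $s_{start}$ and a nonempty set $G$ of goal states. Executing an action means moving along one edge, so we also call action executions *moves*. Performance is the number of moves made until a goal state is reached.

## Node Counting

Figure 1 shows Node Counting. It keeps a *u-value* $u(s)$ for each state $s$. We always read the u-values between iterations of the loop. Thus, $u(s)$ is the number of moves made out of $s$ so far. In particular, it never decreases and never exceeds the total number of moves.

```
Set u(s) := 0 for every state s, and then set s := s_start.
While s is not in G:
  1. Choose a neighbor t of s with the smallest u-value.
  2. u(s) := 1 + u(s).
  3. Move to t and set s := t.
```

Figure 1: Node Counting

## Assumptions

Our domains are finite and connected, which implies that Node Counting terminates. Otherwise, some state $s$ that is visited infinitely often would have a neighbor $t$ that is not. Some neighbor $z$ of $s$ would be chosen from $s$ infinitely often, so $u(z)$ would grow without bound. But each such choice requires $u(z)\le u(t)$, and $u(t)$ is bounded.

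Node Counting may break ties arbitrarily. As in (Koenig and Szymanski 1999), a worst-case example therefore consists of a domain together with a tie-breaking rule. This is unavoidable, since lucky tie-breaking lets Node Counting follow a shortest path to a goal in every domain.

## Performance of Node Counting

Fix integers $d,m\ge1$. Our tree has a *spine*, which is a path $v_0,v_1,\dots,v_{2m}$ with $v_0$ at the bottom. Spine vertex $v_i$ has $d+i$ leaves attached to it. The start state is $v_{2m}$. The only goal state is one further neighbor of $v_{2m}$, which we do not count among the leaves. Figure 2 shows an example. The number of vertices is

$$1+\sum_{i=0}^{2m}(1+d+i)=(2m+1)(d+m+1)+1.$$

```
goal --- v4 (start) --- 6 leaves
         |
         v3 ----------- 5 leaves
         |
         v2 ----------- 4 leaves
         |
         v1 ----------- 3 leaves
         |
         v0 ----------- 2 leaves
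```

Figure 2: The Tree for $d=m=2$

Throughout the search, ties at $v_i$ are broken in the following order of preference, skipping vertices that do not exist:

- for even $i$: first $v_{i+1}$, then the leaves, then $v_{i-1}$;
- for odd $i$: first $v_{i+1}$, then $v_{i-1}$, then the leaves.

The order among the leaves is irrelevant, and the goal loses every tie.

The search opens with a descent from $v_{2m}$ to $v_0$. Indeed, when it is at $v_i$ for the first time ($i>0$), the leaves of $v_i$ and the vertex $v_{i-1}$ have u-value zero, while $v_{i+1}$, if it exists, does not. For odd $i$, the search thus moves down at once. For even $i$, it visits each leaf once and then moves down. The opening descent therefore leaves behind

$$u(v_i)=1\ \text{ for odd } i,\qquad u(v_i)=d+i+1\ \text{ for even } i>0. \tag{1}$$

These are the only u-values that the proof needs exactly.

**Lemma 1** *(a) Immediately after a move from $v_i$ to a spine vertex $w$, it holds that $u(v_i)>(d+i)\,u(w)$.*

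*(b) For $0<i\le 2m$, it holds at all times that $u(v_{i-1})\le(d+i+1)\,u(v_i)$.*

**Proof:** (a) Since $w$ was chosen, each of the $d+i$ leaves of $v_i$ has been visited at least $u(w)$ times. Each of these visits required its own move out of $v_i$, and the move to $w$ is one more.

(b) Vertex $v_{i-1}$ has at most $(d+i-1)+2$ neighbors. It thus suffices to show that, for each neighbor $z$, the number $k$ of moves so far from $v_{i-1}$ to $z$ is at most $u(v_i)$. We may assume that $k\ge1$.

If $z=v_i$, then the search has also made at least $k$ moves from $v_i$ to $v_{i-1}$, because it started above this edge of the tree. Hence $k\le u(v_i)$.

If $z\ne v_i$, consider the moment just before the $k$th move from $v_{i-1}$ to $z$. The search had left $z$ at least $k-1$ times, and it chose $z$ although $v_i$ wins all ties. Hence $k-1\le u(z)<u(v_i)$ at that moment, and $k\le u(v_i)$ from then on. ■

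**Lemma 2** *Let $0<i<2m$. Assume that Node Counting has just entered $v_i$, and that*

*(i) it came from $v_{i+1}$, or*

*(ii) $i$ is odd and this is its second visit to $v_i$.*

*Then its next move along the spine is down to $v_{i-1}$.*

**Proof:** In both cases,

$$u(v_{i+1})>(d+i+1)\,u(v_i)\ge u(v_{i-1}).$$

The second inequality is Lemma 1(b). In case (i), the first inequality is Lemma 1(a) applied to $v_{i+1}$. In case (ii), the search has stayed below $v_i$ since leaving it during the opening descent. By (1), we then have $u(v_i)=1$ and $u(v_{i+1})=d+i+2$, which again gives the first inequality.

Visits to the leaves of $v_i$ change neither $u(v_{i+1})$ nor $u(v_{i-1})$. When the search next moves along the spine, it therefore chooses $v_{i-1}$. ■

**Theorem 1** *On the tree above and with the tie-breaking rule above, Node Counting executes more than $d^{2m+1}$ actions.*

**Proof:** After the opening descent, the search can reach the goal only by revisiting each of the $m$ vertices $v_1,v_3,\dots,v_{2m-1}$. It arrives from below for its second visit to each of them. Lemma 2(ii) then turns it around, and Lemma 2(i) keeps it going down until it reaches $v_0$. Counting the opening descent, there are thus at least $m+1$ separate descents to $v_0$. The search has to leave $v_0$ upward after each of them, so it crosses the edge between $v_0$ and $v_1$ at least $2m+2$ times.

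Let $c_j$ be the u-value, immediately after the $j$th crossing, of the endpoint just left. The search stays on the other side of the edge until crossing $j+1$, which therefore leads to a vertex whose u-value is still $c_j$. Lemma 1(a) gives $c_{j+1}>d\,c_j$. Since $c_1=1$, it follows that $c_{2m+2}>d^{2m+1}$, and no u-value exceeds the number of moves. ■

It remains to express the bound in terms of the number of states.

**Corollary 1** *For every $0<\epsilon<1/2$ and all sufficiently large $n$, there are an undirected tree with $n$ states, a start state, a goal state, and a tie-breaking rule for which Node Counting executes more than $n^{\sqrt{(\frac12-\epsilon)n}}$ actions.*

**Proof:** Let $d=\lfloor\sqrt n/\ln n\rfloor$ and $m=\lfloor\sqrt{n/2}\rfloor-d-1$, both of which are positive for large $n$. The tree has

$$(2m+1)(d+m+1)+1\le2(d+m+1)^2\le n$$

vertices. Attach further vertices to the goal until there are exactly $n$, which does not affect the search. Since $d=n^{1/2-o(1)}$ and $2m+1=(1-o(1))\sqrt{2n}$, the bound of Theorem 1 is

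$$d^{2m+1}=n^{(1-o(1))\sqrt{n/2}}.$$

This exceeds $n^{\sqrt{(1/2-\epsilon)n}}$ for large $n$. ■

Corollary 1 implies the main result of (Koenig and Szymanski 1999). With $\epsilon=1/4$, it also gives the bound $\Omega(n^{\sqrt n/2})$ stated in (Akash *et al.* 2016).

For illustration, Table 1 traces the search on the tree of Figure 2 by hand. The search turns around at $v_1$ because $3<5$ and at $v_3$ because $6<7$. The bold entries are $c_1,\dots,c_6$.

| after the pass | $u(v_0)$ | $u(v_1)$ | $u(v_2)$ | $u(v_3)$ | $u(v_4)$ |
|---|---|---|---|---|---|
| $v_4$ down to $v_0$ | 0 | **1** | 5 | 1 | 7 |
| $v_0$ up to $v_1$ | **3** | 1 | 5 | 1 | 7 |
| $v_1$ down to $v_0$ | 3 | **11** | 5 | 1 | 7 |
| $v_0$ up to $v_3$ | **24** | 18 | 6 | 1 | 7 |
| $v_3$ down to $v_0$ | 24 | **76** | 79 | 32 | 7 |
| $v_0$ up to the goal | **155** | 242 | 132 | 38 | 8 |

Table 1: Trace of Node Counting ($d=m=2$, $n=26$)

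## Comparison with Earlier Proofs

The ideas behind the example come from (Koenig and Szymanski 1999). Leaves amplify visit counts, the first pass creates barriers at alternate spine vertices, and each barrier sends the search back to the bottom. Their proof establishes this behavior by a simultaneous induction over eight piecewise formulas and four families of inequalities, and then solves a recurrence.

Section 4 of (Akash *et al.* 2016) uses the same tree as we do, apart from the two ends of the spine and the choice of parameters, and the same opening descent. It also singles out the comparison between the two spine neighbors of a vertex as the crucial point. The comparison is checked there on explicit counts for the early passes. The later passes are handled by treating the counts as polynomials in the number of leaves and tabulating their degrees by vertex and pass, in a formula with eight cases. Our Lemma 1(b) is a tie-sensitive form of their Lemma 1, which they use to bound the counts from above but not in their lower bound. We have not consulted (Szymanski and Koenig 1998) or (Koenig *et al.* 2001) directly, and rely on the two papers just discussed for their content.

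Two observations remove the bookkeeping. First, the number of leaves of $v_{i+1}$ is at least the degree of $v_{i-1}$. The two bounds of Lemma 1 therefore meet in Lemma 2, whatever the current u-values are. Second, all of the growth that we need can be seen on the bottom edge alone. We thus never have to show that an upward pass continues to any particular vertex, since an early turn could only add crossings of that edge.

## Conclusion

We gave a short proof that Node Counting, with unfavorable tie-breaking, can need more than $n^{\sqrt{(1/2-\epsilon)n}}$ actions on an undirected tree with $n$ states, for every $0<\epsilon<1/2$ and all sufficiently large $n$. The proof uses only the u-values after the first pass and two counting inequalities. Like the earlier examples, our trees have unbounded degree, so the argument does not address the question in (Koenig 2010) of whether Node Counting is polynomial on grids.
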